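\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newcommand{\bT}{\mathbb{T}}
\newcommand{\bD}{\mathbb{D}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\begin{center}
{\bf On the global convergence rate of Newton's method for matrix spectral factorization, with applications to singular matrices and Riccati equations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
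\end{center}

\vskip0.6cm

{\small {\bf Abstract.} We study Newton's (Wilson's) iteration for the spectral factorization of a matrix density $S$. The density is normalized by $S\le I$, the starting point is $I$, and the arithmetic is exact. Given any integrable majorant $v\ge1$ for the rearranged eigenvalues of $\log S^{-1}$, we determine the worst-case convergence, up to absolute constant factors in the error and in the number of steps. The answer does not depend on the size of $S$ and requires no smoothness. For rational $S$ with a spectral factor of McMillan degree $N$, we prove global linear convergence with ratio $e^{-1/(4N)}$, whatever zeros $\det S$ has on the unit circle. For continuous-time algebraic Riccati equations of order $n$, with a stabilizing start and an almost stabilizing solution, we prove that every Newton--Kleinman step after the first multiplies a trace error by at most $1-1/(4n)$. All critical cases are included. The orders $1/N$ and $1/n$ are sharp.}

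\vskip0.2cm\noindent{\small{\em MSC:} 47A68, 65J15, 15A24, 30H10}

\vskip0.2cm\noindent{\small{\em Keywords:} Matrix spectral factorization, Wilson's algorithm, singular spectral density, algebraic Riccati equation}

\section{Introduction}

A spectral density is an integrable $r\times r$ matrix function $S$ on the unit circle $\bT$ which is positive definite a.e.\ and satisfies $\log\det S\in L^1$. Every such function has a spectral factorization
\begin{equation}\label{SF}
S(\zeta)=S_+(\zeta)S_+^*(\zeta),\qquad \zeta\in\bT,
\end{equation}
where $S_+$ belongs to the Hardy space $H^2$ and has an outer determinant \cite{WM}. The factor is unique up to a constant unitary matrix on the right. Its computation is a basic step in prediction, in optimal control and in the design of wavelets. The densities of wavelet theory are {\em singular}: their determinants have zeros on $\bT$, often of high order.

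Ephremidze, Mishuris and Spitkovsky \cite{EMS}, building on the Janashia--Lagvilava method \cite{JLE}, showed that a polynomial density, singular or not, can be factorized exactly once its triangular factor and certain poles of that factor are known exactly. Such data are available only in special cases. This raises the question of how much a singularity costs when nothing is known about the zeros and poles.

We answer this question for Newton's method. Applied to \eqref{SF}, it is Wilson's iteration \cite{W69,W72}
\begin{equation}\label{Wil}
\psi_{k+1}=\psi_k\big[\,I+\psi_k^{-1}S\psi_k^{-*}\big]_+ ,
\end{equation}
where $[\,\cdot\,]_+$ keeps the Fourier coefficients with positive indices and one half of the constant term. The iteration involves no root finding. It is widely used for densities estimated from data \cite{DRD}, and it is the benchmark against which the Janashia--Lagvilava method is tested in \cite{ESS}. Its counterpart for Riccati equations is Kleinman's iteration \cite{Kl}.

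Convergence theorems for these iterations are classical \cite{W78,LR}, as is their local quadratic convergence for nonsingular problems of fixed finite order (see also \cite{BH}). For the discrete-time analogue of Kleinman's iteration, a global linear rate is proved in \cite{FGKM}, with a ratio that depends on the conditioning of the data. In the singular case, the closest results known to us are those of Guo and Lancaster \cite{GL} and Guo \cite{Guo}. They show that if the closed-loop eigenvalues on the stability boundary are semisimple, then the convergence is either quadratic or linear with ratio $1/2$. Zeros of higher order are studied numerically in \cite{ESS,KCK}. We know of no earlier proof of linear convergence for arbitrary multiplicities, and of no rate that covers all spectral densities.

Throughout the paper we assume that
\begin{equation}\label{norm}
S \text{ is a spectral density},\qquad S\le I \text{ a.e.},\qquad \psi_0=I.
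\end{equation}
Any density can be brought to this form by dividing it by $\tr S$, which amounts to starting \eqref{Wil} from the scalar spectral factor of $\tr S$. A bounded density can simply be divided by a constant. We measure the error by
\begin{equation}\label{Ek}
E_k=\frac2r\log\frac{|\det\psi_k(0)|}{|\det S_+(0)|}
=\frac1r\Big(\log|\det\psi_k(0)|^2-\int_\bT\log\det S\Big),
\end{equation}
where the integral is taken with respect to normalized Lebesgue measure. This number is nonnegative and can be evaluated without knowing $S_+$. It also controls the factor itself: we show in Section \ref{S5} that there are constant unitary matrices $U_k$ such that
\begin{equation}\label{H2}
\|\psi_kU_k-S_+\|_2\le50\sqrt{E_k}\qquad\text{whenever } E_k\le 1/(2r).
\end{equation}

Let $u_S$ be the nonincreasing rearrangement on $(0,1)$ of the eigenvalues of $\log S^{-1}$, regarded as one function on the probability space $\bT\times\{1,\dots,r\}$. It is nonnegative and integrable. Our first result therefore applies to every density satisfying \eqref{norm}, with $v=\max(1,u_S)$.

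\begin{theorem}\label{Th1}
Let $v\ge1$ be a nonincreasing integrable function on $(0,1)$, and put
$$
V(t)=\int_0^tv(s)\,ds,\qquad J(t)=\int_t^1v(s)\,\frac{ds}s .
$$

{\rm(a)} If $S$, of any size, satisfies \eqref{norm} and $u_S\le v$ a.e., then for $0<t\le1$
$$
k\ge20\,J(t)\quad\Longrightarrow\quad E_k\le20\,V(t).
$$

{\rm(b)} There is a scalar $S$ satisfying \eqref{norm} and $u_S\le v$ a.e.\ such that for $0<t\le1/8$
$$
k\le J(t)/100\quad\Longrightarrow\quad E_k\ge V(t)/2 .
$$
\end{theorem}

The function $J$ is a part of Calder\'on's classical bound for the conjugate function \cite{BS}. It appears because it measures how large the {\em phase} of $S_+$ can be, while a scalar Newton step changes the phase by less than $\pi/2$.

\begin{corollary}\label{Cor}
Let $\kappa\ge e$. If \eqref{norm} holds and $S\ge\kappa^{-1}I$, then
$$
E_{k+1}\le\Big(1-\frac1{20\log\kappa}\Big)E_k\qquad\text{for all }k\ge0 .
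$$
On the other hand, there is a scalar $S$ taking only the values $1$ and $\kappa^{-1}$ for which $E_k\ge\frac12e^{-100k/\log\kappa}$ for all $k\ge\log\kappa$.
\end{corollary}

In particular, the convergence need not be quadratic even when $S$ and $S^{-1}$ are both bounded. For rational densities, the condition number can be replaced by the degree.

\begin{theorem}\label{Th2}
Let $S$ be rational and satisfy \eqref{norm}, and put $D_k=rE_k$.

{\rm(a)} Let $N\ge1$ be an integer not smaller than the McMillan degree of $S_+$; for a Laurent polynomial $S$ of degree $n\ge1$ one can take $N=nr$. Then for all $k\ge0$
\begin{equation}\label{sinh}
\sinh\frac{D_{k+1}}{4N}\le e^{-1/(4N)}\sinh\frac{D_k}{4N},
\qquad\text{and hence}\qquad D_k\le2Ne^{(D_0-k)/(4N)} .
\end{equation}

{\rm(b)} Suppose that $\det S$ has zeros on $\bT$, and let $2p$ be the largest order of a pole of $S^{-1}$ on $\bT$. Then there is $c>0$ such that for all sufficiently large $k$
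$$
E_k\ge c\,2^{-k/p}\qquad\text{and}\qquad E_{k+1}\le\Big(1-\frac1{40p}\Big)E_k .
$$
\end{theorem}

Thus $D_0+4N\log(2N/\eps)$ steps always give $D_k\le\eps$, wherever the zeros and poles lie. In the singular case, each further digit eventually costs, on average, a number of steps comparable to $p$, with absolute constants. Since $p=N$ is possible, the order $1/N$ in \eqref{sinh} is sharp.

The argument behind part (a) also applies to the algebraic Riccati equation
\begin{equation}\label{ARE}
\calR(X):=A^*X+XA-XBB^*X+C=0,
\end{equation}
where $A$ and $C=C^*$ are $n\times n$ matrices and $B$ has $n$ rows. With $A_k=A-BB^*X_k$, the Newton--Kleinman iteration is
\begin{equation}\label{NK}
A_k^*(X_{k+1}-X_k)+(X_{k+1}-X_k)A_k=-\calR(X_k).
\end{equation}
A matrix is called stable if all its eigenvalues have negative real parts.

\begin{theorem}\label{Th3}
Let $X_+$ be a Hermitian solution of \eqref{ARE} such that $A-BB^*X_+$ has no eigenvalues in the open right half-plane. Let $X_0$ be Hermitian with $A_0$ stable. Then the numbers $\delta_k=\tr B^*(X_k-X_+)B$ satisfy
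\begin{equation}\label{dk}
0\le\delta_{k+1}\le\Big(1-\frac1{4n}\Big)\delta_k\qquad\text{for all }k\ge1,
\end{equation}
and $\|X_k-X_+\|=O\big((1-\frac1{4n})^k\big)$. The factor in \eqref{dk} cannot be replaced by a number smaller than $2^{-1/n}$.
\end{theorem}

\begin{remark}
All statements count steps performed exactly; rounding and discretization are not considered. The constants are not optimized, and we do not prove that the ratio in Theorem \ref{Th2}(b) is exactly $2^{-1/p}$. The lower bounds concern Newton's method only. For Riccati equations, doubling algorithms can be faster in critical cases \cite{CCG}.
\end{remark}

Sections 2 and 3 contain notation and elementary properties of the iteration. Section 4 contains four lemmas, of which Lemmas \ref{L2} and \ref{L3} carry the main ideas. The three theorems are proved in Sections 5, 6 and 7, and Section 8 gives examples.

\section{Notation and definitions}

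The open unit disk is denoted by $\bD$. An integral with no indicated measure is taken over $\bT$ with respect to normalized Lebesgue measure.

For a matrix $X$, we write $X^{-*}=(X^*)^{-1}$ and $\re X=(X+X^*)/2$. The operator norm is $\|X\|$, and the singular values are $\sigma_1(X)\ge\sigma_2(X)\ge\dots$. We shall often use the fact that $\re X\ge cI$ with $c>0$ implies $\|X^{-1}\|\le1/c$.

For an $r\times r$ matrix function $X$ on $\bT$ with Fourier coefficients $\hat X(j)$, let
$$
\tau(X)=\frac1r\int\tr X,\qquad \|X\|_2^2=\tau(X^*X),\qquad
[X]_+=\frac12\hat X(0)+\sum_{j\ge1}\hat X(j)z^j .
$$
If $X$ is Hermitian, then $[X]_++[X]_+^*$ is the Poisson extension of $X$. For vector functions, $\langle\cdot,\cdot\rangle$ and $|\cdot|_2$ denote the scalar product and the norm of $L^2(\bT,\bC^r)$.

The Riesz projection $P_+$ keeps the Fourier coefficients with nonnegative indices. We put $\calL=\bigcap_{q<\infty}L^q$ and $\calH=\bigcap_{q<\infty}H^q$, and use the same symbols for vector and matrix functions. Both classes are closed under multiplication, and $P_+\calL=\calH$ by the theorem of M.~Riesz. Moreover,
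\begin{equation}\label{PP}
P_+(X^*P_+y)=P_+(X^*y)\qquad\text{for }X\in\calH,\ y\in\calL .
\end{equation}

To the iteration \eqref{Wil} we attach the quantities
\begin{gather*}
R_k=\psi_k^{-1}S\psi_k^{-*},\qquad Q_k=\int R_k,\qquad m_k=\tau(I-R_k),\\
F_k=[I-R_k]_+,\qquad G_k=[I+R_k]_+=I-F_k,\qquad a_k=\psi_k^{-1}S_+ .
\end{gather*}
Thus $\psi_{k+1}=\psi_kG_k$. The index is omitted when $k$ is fixed.

\section{Preliminary observations}

The facts in this section are essentially known (cf.\ \cite{W72,W78,EShS}). We prove them in the form needed below.

\subsection*{3.1}
Suppose that $0<R_k\le I$ a.e., which is true for $k=0$. Then $G_k\in\calH$ and $\re G_k\ge I/2$ in $\bD$, so $\|G_k^{-1}\|\le2$ and $\det G_k$ is outer. On $\bT$ we have $F_k+F_k^*=I-R_k$, whence
\begin{equation}\label{GG}
G_kG_k^*=R_k+F_kF_k^* .
\end{equation}
Consequently,
\begin{equation}\label{Rnext}
0<R_{k+1}=G_k^{-1}R_kG_k^{-*}=I-\Theta_k\Theta_k^*\le I,\qquad \Theta_k:=G_k^{-1}F_k\in\calH .
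\end{equation}
By induction, the iteration is well defined. Since $G_k(0)=(I+Q_k)/2$ is a contraction,
\begin{equation}\label{psi}
\psi_k\in\calH,\qquad\|\psi_k^{-1}\|\le2^k \text{ in }\bD,\qquad\|\psi_k(0)\|\le1 .
\end{equation}
As $\det\psi_k$ is outer, $E_k=\tau(-\log R_k)\ge m_k\ge0$. Also
$$
\log\det G_k(0)\le\tr\big(G_k(0)-I\big)=-rm_k/2,
$$
and therefore
\begin{equation}\label{dec}
E_k-E_{k+1}\ge m_k .
\end{equation}
The main task is thus to bound $E_k$ from above in terms of $m_k$. The difficulty is that $R_k$ might become extremely small on a small set.

\subsection*{3.2}
By \eqref{psi}, each eigenvalue of $R_k(\zeta)$ is at most $4^k$ times the corresponding eigenvalue of $S(\zeta)$. It is also at most $1$. Hence
\begin{equation}\label{low}
E_k\ge\int_0^1\max\big(u_S(s)-k\log4,\,0\big)\,ds .
\end{equation}

The function $a_k$ is bounded and analytic in $\bD$, and $a_ka_k^*=R_k\le I$ on $\bT$. Let $a_k(0)=U_k|a_k(0)|$ be the polar decomposition. Then
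\begin{equation}\label{aU}
\|U_k-a_k\|_2^2\le2\tau\big(I-|a_k(0)|\big)\le-2\tau\big(\log|a_k(0)|\big)=E_k .
\end{equation}

\subsection*{3.3}
For $0\le j\le r$ put
$$
\ell_j(X)=\sum\nolimits_{i\le j}\log\sigma_i(X)^2=2\log\|\wedge^jX\|,
$$
where $\wedge^j$ is the $j$-th exterior power. Then $\ell_j(XY)\le\ell_j(X)+\ell_j(Y)$. We claim that
\begin{equation}\label{lQ}
\ell_j(Q_k^{-1/2})\le\ell_j\big(a_k(0)^{-1}\big)\le\ell_j\big(S_+(0)^{-1}\big)\le\int\ell_j(S_+^{-1}).
\end{equation}
The first inequality follows from $Q_k=\int a_ka_k^*\ge a_k(0)a_k(0)^*$, and the second from $\|\psi_k(0)\|\le1$. For the third, note that every matrix coefficient $f$ of $\wedge^jS_+^{-1}$ is a bounded analytic function divided by an outer one. Hence $\log|f(0)|\le\int\log|f|$.

\subsection*{3.4}
Let $S$ and $N$ be as in Theorem \ref{Th2}. Then $S_+$ is rational and has no poles in $\overline\bD$. By the realization theorem, there are an $N\times N$ matrix $A$ of spectral radius less than $1$ and an $r\times N$ matrix $C$ such that $S_+$ belongs to the finite-dimensional space
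$$
\calV=\big\{M+zC(I-zA)^{-1}B:\ M\in\bC^{r\times r},\ B\in\bC^{N\times r}\big\}.
$$
If $X\in\calV$ and $Y\in H^2$, then for $j\ge1$ the $j$-th Fourier coefficient of $XY^*$ equals $CA^{j-1}\sum_{l\ge0}A^lB\hat Y(l)^*$. Thus $P_+(XY^*)\in\calV$. Since $G_k=R_k+F_k^*$ on $\bT$, we have
$$
\psi_{k+1}=P_+(S_+a_k^*+\psi_kF_k^*),
$$
and so $\psi_k\in\calV$ for all $k$. For invertible $M$,
$$
\det\big(M+zC(I-zA)^{-1}B\big)=\det M\;\frac{\det\big(I-z(A-BM^{-1}C)\big)}{\det(I-zA)} .
$$
It follows that {\em $\det a_k$ is a quotient of two polynomials of degree at most $N$ without zeros in $\bD$}.

\section{Some auxiliary lemmas}

The first lemma rests on a Toeplitz form of the familiar monotonicity of Newton's iterates (cf.\ \cite{Kl,W78}).

\begin{lemma}\label{L1}
For every $k$ and every $r\times r$ matrix function $X\in\calL$,
$$
\|\psi_kP_+(R_kX)\|_2\le\|R_k^{1/2}X\|_2 .
$$
\end{lemma}

\begin{proof}
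Let $x\in\calH$ be a vector function, and put $y_j=P_+(\psi_j^*x)$. By \eqref{PP},
$$
y_{j+1}=P_+(G_j^*y_j)=y_j-P_+(F_j^*y_j),\qquad P_+(\Theta_j^*y_{j+1})=P_+(F_j^*y_j).
$$
Using \eqref{Rnext}, we obtain
\begin{align*}
\langle R_{j+1}y_{j+1},y_{j+1}\rangle&=|y_{j+1}|_2^2-|\Theta_j^*y_{j+1}|_2^2
\le|y_j-P_+(F_j^*y_j)|_2^2-|P_+(F_j^*y_j)|_2^2\\
&=|y_j|_2^2-2\re\langle F_j^*y_j,y_j\rangle=\langle R_jy_j,y_j\rangle .
\end{align*}
Hence $|R_k^{1/2}y_k|_2^2\le\langle Sx,x\rangle\le|x|_2^2$.

Now let $w$ be a column of $X$ and take $x=\psi_kP_+(R_kw)$. Then
$$
|x|_2^2=\langle P_+(R_kw),\psi_k^*x\rangle=\langle R_kw,y_k\rangle\le|R_k^{1/2}w|_2\,|x|_2 .
$$
Thus $|x|_2^2\le|R_k^{1/2}w|_2^2$, and it remains to sum over the columns.
\end{proof}

The iterates $\psi_k$ are unbounded in general. The next lemma shows that their unbounded part is controlled by $m_k$.

\begin{lemma}\label{L2}
For every $k$ there are matrix functions $Z$ and $W$ on $\bT$ such that
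$$
\re Z\ge\tfrac14Q_k,\qquad\|\psi_kZ-W\|\le1\ \text{ a.e.},\qquad\|W\|_2\le(1+\sqrt2)\sqrt{m_k}\,.
$$
\end{lemma}

\begin{proof}
Let $Y=I-R$, and let $Y_j$ be its Fourier coefficients, so that $Y_0=I-Q$. Put
$$
K=zP_+(\bar zFF^*),\qquad Z=R+2K+QY_0,\qquad W=\psi(2K+QY_0).
$$
Then $\psi Z-W=\psi R$. This is a contraction, because $\psi R^2\psi^*\le\psi R\psi^*=S\le I$.

Since $0\le Y\le I$, we have $\sum_{j\in\mathbb Z}Y_jY_j^*=\int Y^2\le Y_0$. Therefore
$$
\int FF^*=\tfrac14Y_0^2+\sum\nolimits_{j\ge1}Y_jY_j^*\le\tfrac14Y_0^2+QY_0 .
$$
Furthermore, $K+K^*=FF^*-\int FF^*$. Together with \eqref{GG} and $GG^*\ge I/4$, this gives
$$
\re Z=GG^*-\int FF^*+QY_0\ge\tfrac14(I-Y_0^2)\ge\tfrac14Q .
$$

It remains to estimate $W$. The function $\bar z(I-F^*)F^*$ has only negative frequencies, and $R=I-F^*-F$. Hence
$$
P_+(R\,\bar zF^*)=-P_+(\bar zFF^*)=-\bar zK .
$$
By Lemma \ref{L1},
$$
\|\psi K\|_2^2\le\|F\|_2^2\le\tfrac12\tau(Y^2)\le m/2 .
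$$
Next, $QY_0=P_+(RY_0)-zP_+(R\,\bar zY_0)$. Two more applications of Lemma \ref{L1} yield
$$
\|\psi QY_0\|_2\le2\|R^{1/2}Y_0\|_2=2\,\tau(QY_0^2)^{1/2}\le\sqrt m,
$$
since $QY_0=Q(I-Q)\le I/4$. Thus $\|W\|_2\le\sqrt{2m}+\sqrt m$.
\end{proof}

For rational functions, the relation between the two kinds of error comes from a bound on the phase.

\begin{lemma}\label{L3}
Let $\alpha$ be a quotient of two polynomials of degree at most $N$, $N\ge1$, without zeros in $\bD$, and let $|\alpha|\le1$ in $\bD$. Then for every $z\in\bD$
\begin{equation}\label{tanh}
\int\frac{1-|z|^2}{|\zeta-z|^2}\big(1-|\alpha(\zeta)|^2\big)\ \ge\ \tanh\frac{-\log|\alpha(z)|^2}{4N}\,.
\end{equation}
\end{lemma}

\begin{proof}
Up to a constant, each of the two polynomials is a product of $N$ factors $1-\beta z$ with $|\beta|\le1$, where $\beta=0$ is allowed. For $z=\rho e^{i\theta}$ with $\rho<1$,
$$
\frac{\partial}{\partial\theta}\arg(1-\beta z)=\frac12-\frac12\re\frac{1+\beta z}{1-\beta z}.
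$$
The last real part is positive, and its integral over $0\le\theta\le2\pi$ equals $2\pi$. Hence $\partial_\theta\arg\alpha$ is the difference of two positive functions, each with integral $\pi N$. So any two values of $\arg\alpha$ on the circle $|z|=\rho$ differ by at most $\pi N$. By the maximum principle, the same is true in all of $\bD$.

We can therefore choose a real constant $\gamma$ such that
$$
\xi+i\eta:=-\frac{\log\alpha}{2N}+i\gamma
$$
satisfies $\xi\ge0$ and $|\eta|\le\pi/4$ in $\bD$. The harmonic function
$$
h=\re\tanh(\xi+i\eta)=\frac{\sinh2\xi}{\cosh2\xi+\cos2\eta}
$$
then satisfies
$$
\tanh\xi\le h\le\tanh2\xi\le\tanh(-\log|\alpha|)=\frac{1-|\alpha|^2}{1+|\alpha|^2}\le1-|\alpha|^2 .
$$
Being bounded, $h$ is the Poisson integral of its boundary values, and \eqref{tanh} follows.
\end{proof}

The last lemma uses the Remez inequality \cite[Section 5.1]{BE} in the following form. If $f$ is a real polynomial of degree at most $d$, and $\Omega$ is a subset of positive measure of an interval $\Delta$, then
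$$
\sup\nolimits_\Delta|f|\le(4|\Delta|/|\Omega|)^d\sup\nolimits_\Omega|f| .
$$
Applying it to the real parts of matrix coefficients, one gets the same inequality for the norm of a matrix polynomial.

\begin{lemma}\label{L4}
Let $\Pi$ be a square matrix polynomial of degree at most $p$ with $\|\Pi(x)\|\le1$ on $[-1,1]$. Let $\nu(x)$ be the number of singular values of $\Pi(x)$ exceeding $1$, and let $L(x)$ be the sum of their logarithms. Then
$$
\int_\bR L(x)\,\frac{dx}{x^2}\le6p\int_\bR\nu(x)\,\frac{dx}{x^2}\,.
$$
\end{lemma}

\begin{proof}
Let $\lambda=p\log16$. For $y>0$ put $\bar\nu(y)=y^{-1}\int_{-y}^y\nu(x)\,dx$ and
$$
T(y)=\max_{|x|\le y}\sum_i\max\big(\log\sigma_i(\Pi(x))-\lambda,0\big)
=\max_{|x|\le y}\ \max_{j\ge0}\big(\log\|\wedge^j\Pi(x)\|-j\lambda\big).
$$
For every $j$,
\begin{equation}\label{LT}
\log\|\wedge^j\Pi(x)\|\le L(x)\le T(|x|)+\lambda\nu(x).
\end{equation}
By Markov's inequality, the set $\Omega=\{|x|\le y:\nu(x)\le\bar\nu(y)\}$ has measure at least $y$. The polynomial $\wedge^j\Pi$ has degree at most $jp$. The Remez inequality with $\Delta=[-2y,2y]$ therefore gives
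$$
T(2y)\le T(y)+\lambda\bar\nu(y).
$$
The integral $\int_0^\infty T(y)y^{-2}dy$ is finite, since $T=0$ on $(0,1]$ and $T(y)=O(\log y)$ as $y\to\infty$. Replacing $T(y)$ by $T(2y)$ doubles this integral. Hence
$$
\int_0^\infty T(y)\,\frac{dy}{y^2}\le\lambda\int_0^\infty\bar\nu(y)\,\frac{dy}{y^2}=\frac\lambda2\int_\bR\nu(x)\,\frac{dx}{x^2}.
$$
Now \eqref{LT} gives the assertion with the constant $2\lambda<6p$.
\end{proof}

\section{Proof of Theorem \ref{Th1}}\label{S5}

\subsection*{5.1}
We first show that, under the assumptions of part (a),
\begin{equation}\label{key}
E_k\le20\,V(m_k)\qquad\text{for all }k\ge0 .
\end{equation}
Fix $k$. Let $j=j(\zeta)$ be the number of eigenvalues of $R(\zeta)$ smaller than $1/2$, and let $\omega=\frac1r\int j$. Then $\omega\le\min(2m,1)$. We have $-\log x\le(1-x)\log4$ for $1/2\le x\le1$, and $aa^*=R$. Hence
$$
E\le m\log4+\frac1r\int\ell_j(a^{-1}).
$$

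Take $Z$ and $W$ from Lemma \ref{L2}. Then $Z^{-1}=Q^{-1/2}Z'Q^{-1/2}$ with $\|Z'\|\le4$, and $a^{-1}=S_+^{-1}(\psi Z)Z^{-1}$. Therefore
$$
\ell_j(a^{-1})\le\ell_j(S_+^{-1})+\ell_j(\psi Z)+2\ell_j(Q^{-1/2})+j\log16 .
$$
We estimate the first three terms in turn.

The quantity $\frac1r\int\ell_j(S_+^{-1})$ is the integral of the eigenvalues of $\log S^{-1}$ over a subset of $\bT\times\{1,\dots,r\}$ of measure $\omega$. So it is at most $V(\omega)$.

Since $\sigma_i(\psi Z)\le1+\sigma_i(W)$, the Cauchy--Schwarz inequality gives
$$
\frac1r\int\ell_j(\psi Z)\le\frac2r\int\sum\nolimits_{i\le j}\sigma_i(W)\le2\sqrt\omega\,\|W\|_2\le(4+2\sqrt2)\,m .
$$

By \eqref{lQ}, we have $\ell_i(Q^{-1/2})\le rV(i/r)$ for each fixed $i$. As $V$ is concave,
$$
\frac1r\int\ell_j(Q^{-1/2})\le\int V(j/r)\le V(\omega).
$$

Adding these estimates, we get
$$
E\le\big(\log4+4+2\sqrt2+2\log16\big)m+3V(\omega)\le14m+3V(\omega).
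$$
Finally, $m\le V(m)$ because $v\ge1$, and $V(\omega)\le2V(m)$ because $V$ is increasing and concave. This proves \eqref{key}.

\subsection*{5.2}
Since $E_k\le E_0\le V(1)$, we can define a nonincreasing sequence $t_k\in[0,1)$ by $20V(t_k)=E_k$. By \eqref{key}, $m_k\ge t_k$. Suppose that $E_k>20V(t)$, that is, $t_k>t$. For each $i<k$, inequality \eqref{dec} gives
$$
\int_{t_{i+1}}^{t_i}v(s)\,\frac{ds}s\ge\frac{V(t_i)-V(t_{i+1})}{t_i}\ge\frac{m_i}{20\,t_i}\ge\frac1{20}.
$$
Summing over $i$, we obtain $J(t)>J(t_k)\ge k/20$. This proves part (a). In particular, $E_k\to0$ for every density satisfying \eqref{norm}.

We can now also prove \eqref{H2}. If $E_k\le1/(2r)$, then $\tr(I-Q_k)=rm_k\le1/2$. Hence $Q_k\ge I/2$ and $\|Z^{-1}\|\le8$. Write
$$
\psi_kU_k-S_+=\big((\psi_kZ-W)+W\big)Z^{-1}(U_k-a_k).
$$
By \eqref{aU}, Lemma \ref{L2} and the bound $\|U_k-a_k\|\le2$,
$$
\|\psi_kU_k-S_+\|_2\le8\sqrt{E_k}+16(1+\sqrt2)\sqrt{m_k}\le50\sqrt{E_k}.
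$$

\subsection*{5.3}
For part (b), let $S(e^{2\pi is})=e^{-v(s)}$ for $0<s<1/4$, and let $S=1$ on the rest of $\bT$. Then $u_S=v$ a.e.\ on $(0,1/4)$, and $u_S=0$ on $(1/4,1)$. The spectral factor is $S_+=e^{-g/2}$, where
$$
g(z)=\int_0^{1/4}\frac{e^{2\pi is}+z}{e^{2\pi is}-z}\,v(s)\,ds .
$$
Using principal logarithms of the functions $G_l$, put
$$
f=-2\log a_k=g+2\sum\nolimits_{l<k}\log G_l .
$$
Then $\re f\ge0$, $f(0)=E_k$, and $|\im(f-g)|\le\pi k$.

Let $0<t\le1/8$ and $\rho=(1-t)/(1+t)$. The Herglotz representation of $f$ gives $|f(\rho)|\le E_k/t$. With $x=\tan\pi s$, a direct computation shows that
$$
|\im g(\rho)|=\int_0^{1/4}\frac{(1-t^2)\,x}{t^2+x^2}\,v(s)\,ds .
$$
For $t\le s\le1/4$ we have $\pi t\le x\le4s$, so the kernel is at least
$$
\frac{63}{64}\cdot\frac1{(1+\pi^{-2})\,4s}\ge\frac1{5s}.
$$
Since $v$ is nonincreasing, $\int_{1/4}^1v\,ds/s\le2\int_{1/8}^{1/4}v\,ds/s$. Hence $\int_t^{1/4}v\,ds/s\ge J(t)/3$, and $|\im g(\rho)|\ge J(t)/15$.

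If $k\le J(t)/100$, it follows that
$$
E_k\ge t\Big(\frac{J(t)}{15}-\pi k\Big)\ge\frac{tJ(t)}{30}.
$$
Combining this with \eqref{low}, we get
$$
V(t)\le E_k+tk\log4\le\big(1+\tfrac3{10}\log4\big)E_k\le2E_k .
$$
Theorem \ref{Th1} is proved.

To obtain Corollary \ref{Cor}, take $v\equiv\log\kappa$. The first assertion follows from \eqref{key} and \eqref{dec}. The second follows from the example just constructed, with $t=e^{-100k/\log\kappa}$.

\section{Proof of Theorem \ref{Th2}}

\subsection*{6.1}
By Section 3.4, Lemma \ref{L3} applies to $\alpha=\det a_k$. Here $|\alpha|^2=\det R_k$ on $\bT$, and $-\log|\alpha(0)|^2=D_k$. For a matrix $0\le R\le I$ one has $\tr(I-R)\ge1-\det R$. Therefore \eqref{dec} and \eqref{tanh} with $z=0$ give
$$
D_k-D_{k+1}\ge\int\tr(I-R_k)\ge\int\big(1-|\alpha|^2\big)\ge\tanh\frac{D_k}{4N}.
$$
Put $y_k=D_k/(4N)$. We may assume that $y_{k+1}>0$. Since $\log\sinh$ is concave,
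$$
\log\sinh y_{k+1}-\log\sinh y_k\le(y_{k+1}-y_k)\coth y_k\le-\frac1{4N}.
$$
This is the first inequality in \eqref{sinh}. The second follows from $y\le\sinh y\le e^y/2$.

\subsection*{6.2}
We turn to part (b). Near a pole $\zeta_0\in\bT$ of order $2p$ we have $\|S^{-1}(\zeta)\|\ge c_0|\zeta-\zeta_0|^{-2p}$ with $c_0>0$. For large $k$, it follows that $\log\|S^{-1}\|-k\log4\ge1$ on an arc of length comparable to $2^{-k/p}$. The lower bound now follows from \eqref{low}.

For the upper bound, let $\zeta_1,\dots,\zeta_l$ be the poles of $S_+^{-1}$ on $\bT$. Their orders are at most $p$, because $\|S^{-1}\|=\|S_+^{-1}\|^2$. Partition $\bT$ into arcs $\Gamma_1,\dots,\Gamma_l$ with $\zeta_\mu$ in the interior of $\Gamma_\mu$. The function
$$
x_\mu(z)=i\,\frac{z+\zeta_\mu}{z-\zeta_\mu}
$$
is real on $\bT$ and carries the normalized Lebesgue measure to $dx/(\pi(1+x^2))$.

Put $b_k=a_k^{-1}U_k$. The numbers $\sigma_i(b_k)^{-2}$ are the eigenvalues of $R_k$, and
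$$
b_k-I=S_+^{-1}(\psi_kU_k-S_+).
$$
By \eqref{H2}, this difference tends to zero in the finite-dimensional space $S_+^{-1}\calV$. The partial fraction decomposition depends linearly on an element of this space. Hence, uniformly on $\bT$,
$$
b_k=I+4\sum\nolimits_{\mu=1}^l\Pi_{k\mu}(x_\mu)+o(1),
$$
where the $\Pi_{k\mu}$ are matrix polynomials of degree at most $p$, without constant terms, whose coefficients tend to zero. Consequently, for all large $k$ and all $\mu$,
$$
\|b_k-4\Pi_{k\mu}(x_\mu)\|\le2\quad\text{on }\Gamma_\mu,
$$
and $\|\Pi_{k\mu}(x_\mu)\|\le1$ both outside $\Gamma_\mu$ and where $|x_\mu|\le1$.

Fix such a $k$. Let $\nu_\mu$ and $L_\mu$ be the functions of Lemma \ref{L4} for $\Pi_{k\mu}$, transferred to $\bT$ by means of $x_\mu$. They vanish outside $\Gamma_\mu$ and where $|x_\mu|\le1$. Since $x^2\le1+x^2\le2x^2$ for $|x|\ge1$, the lemma gives
$$
\int L_\mu\le12p\int\nu_\mu .
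$$

At a point of $\Gamma_\mu$, write $\sigma=\sigma_i(b_k)\ge1$ and $\sigma'=\sigma_i(\Pi_{k\mu}(x_\mu))$, so that $|\sigma-4\sigma'|\le2$. If $\sigma'\le1$, then $\sigma\le6$, and so $\log\sigma^2\le5(1-\sigma^{-2})$. If $\sigma'>1$, then $2<\sigma\le6\sigma'$. In this case $1-\sigma^{-2}>3/4$ and
$$
\log\sigma^2\le\log36+2\log\sigma'\le5(1-\sigma^{-2})+2\log\sigma' .
$$
Summing over $i$, we find that on $\Gamma_\mu$
$$
-\log\det R_k\le5\tr(I-R_k)+2L_\mu,\qquad \nu_\mu\le\tfrac43\tr(I-R_k).
$$
Integration yields $E_k\le(5+32p)\,m_k\le40p\,m_k$. Together with \eqref{dec}, this completes the proof.

\section{Algebraic Riccati equations}

In this section we prove Theorem \ref{Th3}. We use the following classical fact \cite[Chapter 9]{LR}, \cite{GL}. If \eqref{ARE} has a Hermitian solution $X_+$, and $X_0$ is Hermitian with $A_0$ stable, then all the matrices $A_k$ are stable and $X_1\ge X_2\ge\dots\ge X_+$.

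\subsection*{7.1}
For Hermitian $Y$,
$$
\calR(X_k+Y)=\calR(X_k)+A_k^*Y+YA_k-YBB^*Y .
$$
Fix $k\ge1$, and put $\Delta=X_k-X_+\ge0$ and $W=-\calR(X_k)$. The last identity and \eqref{NK} give
\begin{gather}
W=(X_{k-1}-X_k)BB^*(X_{k-1}-X_k)\ge0,\label{Wk}\\
A_k^*\Delta+\Delta A_k+\Delta BB^*\Delta+W=0.\label{Lyap}
\end{gather}
The role of $a_k$ is now played by
$$
a(s)=I-B^*\Delta\Phi(s),\qquad\text{where }\Phi(s)=(sI-A_k)^{-1}B .
$$
For $s=i\omega$, $\omega\in\bR$, we substitute $B=(sI-A_k)\Phi$ and use \eqref{Lyap}. This gives the usual return difference identity
$$
I-a^*a=B^*\Delta\Phi+\Phi^*\Delta B-\Phi^*\Delta BB^*\Delta\Phi=\Phi^*W\Phi\ge0 .
$$
By \eqref{NK}, $X_k-X_{k+1}=\int_0^\infty e^{tA_k^*}We^{tA_k}dt$. Put $\alpha=\det a$. Plancherel's theorem yields
\begin{equation}\label{Pl}
\delta_k-\delta_{k+1}=\frac1{2\pi}\int_\bR\tr(I-a^*a)(i\omega)\,d\omega\ge\frac1{2\pi}\int_\bR\big(1-|\alpha(i\omega)|^2\big)\,d\omega .
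\end{equation}

Next, $A_k+BB^*\Delta=A-BB^*X_+$, so that
$$
\alpha(s)=\frac{\det(sI-A+BB^*X_+)}{\det(sI-A_k)}=1-\frac{\delta_k}s+O(s^{-2}),\qquad s\to\infty .
$$
Both polynomials have degree $n$ and no zeros in the open right half-plane, and $|\alpha|\le1$ there by the maximum principle. Transferring Lemma \ref{L3} to the half-plane by $s=(1+z)/(1-z)$, we obtain for $x>0$
$$
\frac1\pi\int_\bR\frac{x}{x^2+\omega^2}\big(1-|\alpha(i\omega)|^2\big)\,d\omega\ge\tanh\frac{-\log|\alpha(x)|^2}{4n}.
$$
Multiply by $x$ and let $x\to\infty$. The result is
$$
\frac1\pi\int_\bR\big(1-|\alpha(i\omega)|^2\big)\,d\omega\ge\frac{\delta_k}{2n}.
$$
In view of \eqref{Pl}, this proves \eqref{dk}.

\subsection*{7.2}
Let $k\ge2$; the constants $c_1,c_2,c_3$ below do not depend on $k$. For $Y\ge0$ one has $\|YB\|^2\le\|Y\|\tr B^*YB$. The sequence $X_k$ is bounded. Hence
$$
\|\Delta B\|^2\le\|\Delta\|\,\delta_{k-1}\qquad\text{and, by \eqref{Wk},}\qquad\|W\|\le c_1\delta_{k-1}.
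$$
Substitute $A_k=A_1+BB^*(X_1-X_k)$ in \eqref{Lyap}. The operator $Y\mapsto A_1^*Y+YA_1$ is invertible, because $A_1$ is stable. Therefore
$$
\|\Delta\|\le c_2\big(\|W\|+\|\Delta B\|\big)\le c_2\Big(c_1\delta_{k-1}+\sqrt{\|\Delta\|\,\delta_{k-1}}\Big).
$$
Thus $\|X_k-X_+\|\le c_3\delta_{k-1}$, which gives the asserted estimate in norm.

\subsection*{7.3}
To prove the last assertion, let $A$ be the nilpotent Jordan block with ones above the diagonal, and let $B=(0,\dots,0,1)^T$ and $C=X_+=0$. Choose a real symmetric $X_0$ with $A_0$ stable. Each $A_k$ is then a real companion matrix. Its eigenvalues $\lambda_j$ satisfy
$$
-\sum\lambda_j=(X_k)_{nn}=\delta_k,\qquad\prod(-\lambda_j)=(X_k)_{n1}=:\gamma_k>0 .
$$
The $(1,1)$ entry of \eqref{NK} reads $-2\gamma_k(\gamma_{k+1}-\gamma_k)=\gamma_k^2$. Hence $\gamma_k=2^{-k}\gamma_0$.

For $k\ge1$, the inequality $|\alpha(i\omega)|\le1$ means that $\prod(\omega^2+\lambda_j^2)\ge\omega^{2n}$. Letting $\omega\to\infty$, we get $\sum\lambda_j^2\ge0$. Consequently,
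$$
n\gamma_k^{2/n}\le\sum|\lambda_j|^2\le2\sum(\re\lambda_j)^2\le2\delta_k^2 .
$$
Thus $\delta_k\ge c\,2^{-k/n}$ with $c>0$, and Theorem \ref{Th3} is proved.

\section{Examples}

\subsection*{8.1}
Let $S=|(1+z)/2|^{2N}$. This is the singular factor in the density of a wavelet filter with $N$ vanishing moments. Here $E_0=N\log4$ and
$$
u_S(s)=-2N\log\sin\frac{\pi s}2\ge2N\log\frac2{\pi s}.
$$
Inequalities \eqref{low} and \eqref{sinh} give, for all $k$ and $N$,
$$
N\,2^{-k/N}\le E_k\le2\sqrt2\,N\,e^{-k/(4N)} .
$$
The two exponents differ by the factor $4\log2<3$.

For $N=1$ the iterates are real polynomials of degree at most $1$, with $\psi_k(1)=1$ and $\psi_k(-1)=2^{-k}$. In this case $E_k=2\log(1+2^{-k})$ exactly.

\subsection*{8.2}
Let $S$ be an $r\times r$ Laurent polynomial density of degree $n\ge1$ with integer coefficients, and let $S\le cI$ on $\bT$. By Jensen's formula, $\int\log\det S\ge0$. Hence $D_0\le r\log c$ for the density $S/c$, and $D_k\le\eps$ as soon as
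$$
k\ge r\log c+4nr\log(2nr/\eps).
$$
The number of steps is thus polynomial in $n$, $r$, the bit length of the coefficients and the number of digits required.

For instance, the test matrix
$$
\begin{pmatrix}2z^{-1}+6+2z&11z^{-1}+22+7z\\ 7z^{-1}+22+11z&38z^{-1}+84+38z\end{pmatrix}
$$
of \cite{JLE,EMS} has determinant $|1-z^2|^2$ and trace at most $170$ on $\bT$. Here $N=2$ and $p=1$. After division by $170$, we have $D_k\le4e^{(10.3-k)/8}$ for all $k$, while $D_k$ stays above a positive multiple of $2^{-k}$.

\subsection*{8.3}
Without rationality, a single zero can destroy linear convergence. Take $v(s)=1+\log(1/s)$. The density of Section 5.3 then vanishes to first order on one side of the point $1$. We have $V(t)=t\,(2+\log(1/t))$ and $J(t)\sim\frac12\log^2(1/t)$. By Theorem \ref{Th1}, there are $c_1,c_2>0$ such that
$$
e^{-c_1\sqrt k}\le E_k\le e^{-c_2\sqrt k}\qquad\text{for large }k .
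$$

Power rates can be characterized for each individual density. If \eqref{norm} holds and $q>1$, then
$$
E_k=O(k^{1-q})\quad\Longleftrightarrow\quad u_S(s)=O(s^{-1/q})\ \text{ as }s\to0 .
$$
The implication from right to left is Theorem \ref{Th1}(a) with $v(s)=cs^{-1/q}$ and $t$ a suitable multiple of $k^{-q}$. For the converse, \eqref{low} gives $u_S(s)\le k\log4+E_k/s$, and one takes $k=\lceil s^{-1/q}\rceil$.

\end{document}
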